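# Inferring Mixtures of Markov Chains by an Insertion Test

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the main theorem of Batu, Guha and Kannan: Markov chains on disjoint state sets, interleaved by a chain-dependent switch, can be inferred exactly from one stream in polynomial time. The proof uses neither stationary distributions nor mixing times. The stream length has the announced dependence on the cover times. Its dependence on the denominator bound is a larger polynomial, and we show that the announced quadratic dependence is impossible.

## 1 Introduction

Several Markov chains take turns writing their states to a common stream. An observer, who is not told which states belong together, wants to reconstruct the source. Batu, Guha and Kannan [2] introduced this problem, motivated by intrusion detection, gene finding and the analysis of server logs.

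Their algorithm merges states according to the frequencies of pairs and triples. It has two merging phases, followed by a separate procedure for chains that cannot be left and re-entered in two steps. Seroussi, Szpankowski and Weinberger [6] treat sources of any finite order by penalized maximum likelihood. Their guarantee is asymptotic and requires a search over all partitions. They also point out that [2] leaves the tolerances of its tests unspecified. For a single chain, the role of cover times in estimation is studied by Chan, Ding and Li [3].

We take three ideas from [2] and reprove what we need of them. A symbol of one chain does not erase the memory of another. Memoryless chains can be split into singletons. Finally, one can close sets under differences in next-symbol frequencies and keep the minimal sets.

The new ingredient is the test. We compare what follows a symbol $i$ with what follows $iw$, for an inserted word $w$ of length at most two, and we ask *how soon* a symbol $s$ appears. Waiting for $s$ removes the case analysis on the switch. Starting both observations from the same occurrences of $i$ removes any need for the other chains to be in equilibrium.

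### 1.1 Our Model

The state sets $V_1,\dots,V_k$ of the chains partition $[n]$. For $i,j$ in the same chain, $M_{ij}$ is the transition probability. A *configuration* consists of a state for each chain and the position of a token. In one step the token moves from chain $l$ to chain $m$ with probability $\alpha_{lm}$, and chain $m$ makes a transition and outputs its new state. The simple mixture model is the case where all rows of the switch $\alpha$ are equal.

As in [2], we assume the following.

- Every chain has cover time at most $\tau$, and the switch has cover time at most $\tau_1$, where $\tau,\tau_1\ge1$. In particular, all of them are irreducible.
- $\alpha_{ll}>0$ for every $l$.
- Every $M_{ij}$ and $\alpha_{lm}$ is a fraction with denominator at most $Q$.

The initial configuration is arbitrary. A model is *observationally equivalent* to the source if, for every initial configuration of the source, it can be initialized to give exactly the same distribution on streams.

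### 1.2 Our Results

**Theorem 1.** *Given $\tau,\tau_1,Q$ and $\delta$, one can infer a model observationally equivalent to the source, with probability at least $1-\delta$, from a stream of length*
$$O\big(\tau\tau_1(\tau\tau_1+\log(1/\delta))\,Q^{19}\big),$$
*in time polynomial in this length. In particular, length $O(\tau^2\tau_1^2Q^{19})$ gives failure probability at most $e^{-\tau\tau_1}$.*

This is Theorem 1 of [2], memoryless chains included, with one difference: the length stated there is $O(\tau^2\tau_1^2Q^2)$. We do not prove that bound, because it is false.

**Theorem 2.** *For infinitely many $Q$, inference with success probability $2/3$ requires $\Omega(Q^4)$ symbols, even when $n,\tau,\tau_1$ are bounded by constants. This remains true if $Q$ is a common denominator of all the transition probabilities.*

We do not claim that the exponent 19 is the best possible.

## 2 Preliminaries and Notation

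Let $V(i)$ be the state set containing $i$, and put $q=Q^{-2}$. Write $i\to j$ if $j\in V(i)$ and $M_{ij}>0$. In that case an output $i$ is followed by $j$ with probability at least $q$, whatever the past. A chain is *memoryless* if all its rows are equal; otherwise it *has memory*.

Replace $\tau,\tau_1$ by $\lceil\tau\rceil+1,\lceil\tau_1\rceil+1$. They now also bound expected return times and numbers of states, so $n\le\tau\tau_1$.

From any configuration, the time until $s\in V_l$ is next output is
$$W=D_1+\dots+D_H. \tag{1}$$
Here $H\ge1$ is the number of transitions that chain $l$ needs to output $s$, $D_1\ge1$ is the wait for its first turn, and $D_2,D_3,\dots$ are the gaps between its later turns. These variables are independent, and $D_2,D_3,\dots$ are identically distributed. In particular, $\mathbb EW\le\tau\tau_1$.

Our target is the following partition $\mathcal B$. If $k\ge2$, its blocks are the sets $V_l$ with memory and the remaining states as singletons. If $k=1$, all its blocks are singletons.

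**Proposition 1.** *The source is observationally equivalent to a model with partition $\mathcal B$ whose probabilities have denominators at most $Q^2$.*

*Proof.* If $k=1$, use $M$ as the switch. Otherwise keep the chains with memory. From a block inside $V_l$, pass the token to a chain $V_m$ with memory with probability $\alpha_{lm}$. Pass it to a singleton $\{j\}$ of a memoryless $V_m$ with probability $\alpha_{lm}M_{jj}$. The law of the next symbol given the past is unchanged. ∎

We use the Azuma–Hoeffding inequality [1, 5] in this form. If $\xi_1,\dots,\xi_N\in\{0,1\}$ are adapted to a filtration and $p_r=\mathbb E[\xi_r\mid\mathcal F_{r-1}]$, then $|\sum_r(\xi_r-p_r)|\le\varepsilon N$ except with probability at most $2e^{-2N\varepsilon^2}$.

## 3 Markov Chains on Disjoint State Spaces

### 3.1 The Insertion Test

A *local law at $i$* is the law $P_i$ of the stream started from a random configuration in which the chain of $i$ holds the token and is in state $i$. The other chains may have any joint distribution. Fix a local law at every $i$.

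For a word $w$ and an event $A$, let $wA$ be the event that the stream begins with $w$ and the remainder lies in $A$. A word, or a set of symbols, also denotes the event that the stream begins with it. Let $E_{s,t}$ be the event that $s$ is among the first $t$ symbols. Define
$$\Gamma_i(w,A)=P_i(wA)-P_i(w)P_i(A),$$
$$e_{i,w,s,t}(j)=|\Gamma_i(w,jE_{s,t})|-|\Gamma_i(w,j)|.$$
Thus $\Gamma$ measures the effect of inserting $w$ after $i$.

**Proposition 2.** *If $w$ is a word over $V(i)$ and $j\notin V(i)$, then $\Gamma_i(w,j)=0$.*

*Proof.* The probability of $w$ does not depend on the states of the other chains. Outputting $w$ leaves those states and the token where they were. ∎

From now on $1\le|w|\le2$ and $1\le t\le T$, and we set
$$T=\tau_1\lceil\log_2(24Q^3)\rceil,\qquad \eta=\frac1{200Q^9}.$$
Section 3.3 supplies estimates such that, for all values of the indices,
$$|\hat P_i(j)-P_i(j)|\le\eta,\qquad |\hat\Gamma_i(w,j)-\Gamma_i(w,j)|\le\eta,\qquad \sum_j|\hat e(j)-e(j)|\le\eta. \tag{2}$$
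Until then we assume (2).

**Definition 1.** *A set $J\subseteq[n]$ is* foreign to $s$ *if $\sum_{j\in J}\hat e_{i,w,s,t}(j)>\eta$ for some $i,w,t$.*

To decide whether some set is foreign to $s$, it suffices to try $J=\{j:\hat e(j)>0\}$ for each $i,w,t$.

**Lemma 1 (Soundness).** *If $J$ is foreign to $s$, then $V(s)$ has memory and $J\not\subseteq V(s)$.*

*Proof.* Suppose that $j\in V(s)$ or that $V(s)$ is memoryless. An output $j$ then determines both the position of the token and the row that the chain of $s$ will use next. So $E_{s,t}$ follows $j$ with a probability $F$ that does not depend on the earlier history. Hence $\Gamma_i(w,jE_{s,t})=F\,\Gamma_i(w,j)$, and $e(j)\le0$. Now apply (2). ∎

**Lemma 2 (Completeness).** *Every $V_l$ with memory contains a pair $i\to s$ with the following property. If $J\subseteq V_m$ for some $m\ne l$ and $P_i(J)\ge q/4$, then $J$ is foreign to $s$.*

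*Proof.* Take any $i\in V_l$. Some $x$ with $i\to x$ has a row different from that of $i$. Otherwise the successors of $i$ would form a closed set, hence all of $V_l$, and the chain would be memoryless. Choose $s$ with $M_{is}>M_{xs}$. Then $i\to s$ and $M_{is}-M_{xs}\ge Q^{-2}$.

Let $J$ and $m$ be as stated. Then $\alpha_{lm}>0$, so $\alpha_{lm}\ge1/Q$. Consider the wait (1) with the token at $m$ and chain $l$ in state $y$, and put $F_t(y)=\Pr(W\le t)$. By continuity there is $\lambda\in(0,1)$ with $\mathbb E\lambda^{D_1}=1/2$. With probability $\alpha_{lm}$, the gap $D_2$ begins with a move to $m$, so
$$\beta:=\mathbb E\lambda^{D_2}\le1-\frac{\alpha_{lm}}2\le1-\frac1{2Q}.$$
Put $f(y)=\mathbb E_y\beta^{H-1}$. Independence in (1) gives
$$\frac{f(y)}2=\mathbb E\lambda^W=\sum_{t\ge1}(1-\lambda)\lambda^tF_t(y), \tag{3}$$
and conditioning on the first transition gives
$$1-f(y)=\sum_{v\ne s}M_{yv}\,(1-\beta f(v)). \tag{4}$$

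Let $d$ be the maximum of $|f(v)-f(i)|$ over the states $v$ reachable from $i$ in one or two transitions. Let $b=1-\beta f(i)\ge1/(2Q)$. For $y\in\{i,x\}$, equation (4) shows that $1-f(y)$ is within $d$ of $(1-M_{ys})b$. Subtracting gives $(M_{is}-M_{xs})b\le3d$, so $d\ge1/(6Q^3)$.

Now let $y$ attain $d$. The sums (3) for $y$ and $i$ differ by at least $1/(12Q^3)$. Jensen's inequality gives $\lambda^{\tau_1}\le1/2$, so the terms with $t>T$ have total weight at most $1/(24Q^3)$. Hence $|F_t(y)-F_t(i)|\ge1/(24Q^3)$ for some $t\le T$.

Let $w$ be the output of one or two transitions leading from $i$ to $y$, so that $P_i(w)\ge q^2$. For $j\in J$, chain $l$ is in state $y$ after $wj$ and in state $i$ after $j$. By Proposition 2,
$$\sum_{j\in J}e(j)=P_i(w)\,P_i(J)\,|F_t(y)-F_t(i)|\ge\frac1{96Q^9}>2\eta.$$
By (2), $J$ is foreign to $s$. ∎

### 3.2 Finding the Partition

Call a pair $(i,j)$ *heavy* if $\hat P_i(j)\ge q/2$. By (2), heavy pairs have $P_i(j)\ge q/4$, and all other pairs have $P_i(j)\le3q/4$. Within one chain, $(i,j)$ is heavy exactly when $i\to j$.

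```
Find_Partition
  For each heavy pair (i,s) such that some set is foreign to s
     R(i,s) ← {i} ∪ {j : (i,j) is heavy and {j} is not foreign to s}
     While Γ̂_y(z,j) > η for some y,z ∈ R(i,s) and j ∉ R(i,s)
        Add j to R(i,s)
  Return: the inclusion-minimal sets R(i,s),
          and all remaining states as singletons
```

**Lemma 3.** *Every set $R=R(i,s)$ formed by the algorithm contains $V(s)$, and $V(s)$ has memory.*

*Proof.* The second claim follows from Lemma 1. Call $y$ *full* if $R$ contains $y$ and every $j\in V(s)$ with $(y,j)$ heavy. By Lemma 1, $i$ is full.

Suppose that $y$ is full, $z\in V(s)$ and $(y,z)$ is heavy. We show that $z$ is full. Certainly $z\in R$. Let $z\to j$. If $(y,j)$ is heavy, then $j\in R$. If not, then
$$\Gamma_y(z,j)\ge P_y(z)\,(q-P_y(j))\ge q^2/16>2\eta,$$
so the loop puts $j$ in $R$.

It follows that $s$ is full and, by irreducibility, so is every state of $V(s)$. ∎

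**Lemma 4.** `Find_Partition` *returns $\mathcal B$.*

*Proof.* If $k=1$, no set is foreign by Lemma 1, and the algorithm returns singletons.

Let $k\ge2$, let $V_l$ have memory, and take the pair $i\to s$ of Lemma 2. Some $m\ne l$ has $P_i(V_m)=\alpha_{lm}\ge1/Q$. So $V_m$ is foreign to $s$, and $R(i,s)$ is formed. Its initial value lies in $V_l$, by Lemma 2 applied to singletons. The loop adds nothing outside $V_l$, by Proposition 2 and (2). With Lemma 3 this gives $R(i,s)=V_l$.

Thus every $V_l$ with memory is formed, and every set formed contains one of them. Since they are disjoint, they are exactly the minimal sets. ∎

### 3.3 Estimation from the Stream

*Proof of Theorem 1.* Put $\varepsilon=\eta/12$ and $N=\lceil C\varepsilon^{-2}(\tau\tau_1+\log(T/\delta))\rceil$, for a large absolute constant $C$. Read $8N$ segments, each of length $2\tau\tau_1+T+3$. Since $T=O(\tau_1\log 2Q)$ and $\log^2 2Q=O(Q)$, the total length is as claimed. For the analysis, regard the stream as infinite.

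*Samples.* A segment *serves* $i$ if $i$ occurs in its first $2\tau\tau_1$ positions. By (1) and Markov's inequality, this has probability at least $1/2$ given the past. So, except with probability $2ne^{-N}$, every symbol is served by at least $2N$ of the segments read.

In each of the first $N$ segments serving $i$, record the $T+3$ symbols after the first $i$. Let $\hat P_i$ be the empirical law of these records, and compute $\hat\Gamma$ and $\hat e$ from it. Let $P_i$ be the average, over the same $N$ occurrences of $i$, of the conditional law of the future given the past. Whatever configurations occurred, $P_i$ is a local law at $i$.

*The partition.* The records start at stopping times and do not overlap. Thus Azuma–Hoeffding gives $|\hat P_i(A)-P_i(A)|\le\varepsilon$ for any fixed event $A$ determined by a record, except with probability $2e^{-2N\varepsilon^2}$. Require this for all $i$ and all events $uJ$ and $uJE_{s,t}$, where $0\le|u|\le2$ and $J\subseteq[n]$. These are at most $6n^42^nT$ conditions.

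The errors in $\hat\Gamma_i(w,J)$ and $\hat\Gamma_i(w,JE_{s,t})$ are then at most $3\varepsilon$. Both errors are additive in $J$. Grouping the symbols $j$ by the sign of their error shows that, in each case, the absolute errors sum to at most $6\varepsilon$. This proves (2), so Lemma 4 yields $\mathcal B$.

*The probabilities.* By Proposition 1, the sequence of blocks of $\mathcal B$ visited is a Markov chain, and so is the substream of each block. The successive transitions out of a fixed state of a Markov chain are independent samples of its row. Every symbol occurs at least $2N$ times, so we see the first $N$ samples of every row. Require each of the at most $2n^2$ resulting estimates to be within $\varepsilon$. Distinct fractions with denominators at most $Q^2$ differ by at least $Q^{-4}>2\varepsilon$. Rounding therefore recovers the model of Proposition 1 exactly.

Since $n\le\tau\tau_1$, the total failure probability is at most
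$$2ne^{-N}+2(6n^42^nT+2n^2)\,e^{-2N\varepsilon^2}\le\delta.$$
The $2^n$ sets $J$ are enumerated only in the analysis, and the algorithm runs in polynomial time. ∎

### 3.4 Two Negative Results

The proof of Theorem 1 is complete. This section explains why both the stream length and the test had to differ from those of [2].

*Proof of Theorem 2.* Let $Q=2r+1$ with $r\ge2$. Consider a single two-state chain that changes state with probability either $r/(2r+1)$ or $(r-1)/(2r-1)$. Both numbers lie in $[1/3,1/2)$, so the cover times are at most 3. They differ by $1/(4r^2-1)$.

No model is equivalent to both sources. Indeed, once every symbol has appeared, the output determines a model's configuration and hence the law of its next symbol. An inference algorithm must therefore tell the sources apart, which requires total variation distance at least $1/3$. But streams of length $L$ amount to $L$ independent coin tosses, and their relative entropy is $O(L/Q^4)$. Pinsker's inequality, $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$ (see [4]), gives $L=\Omega(Q^4)$.

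For a common denominator, take $Q=4r$ and $a=(2r+1)/Q$, so that $a^2=(r+1)/Q+Q^{-2}$. Choose a memoryless chain with row $(a,1-a)$ with probability $a$ at each step, and a singleton otherwise. This gives independent symbols with law $(a^2,\,a-a^2,\,1-a)$. Three singletons can give the law $(r+1,\,r,\,2r-1)/Q$. These laws are bounded away from zero and differ by $Q^{-2}$ in two coordinates, so the same argument applies. ∎

**Proposition 3.** *The stationary frequencies of words of length at most three do not determine the source, even if every chain has memory.*

*Proof.* Take three two-state chains, each keeping its state with probability $2/3$. Let $\alpha_{ll}=\alpha_{l,l+1}=1/2$, with indices modulo 3. Put $K_{ij}=M_{ij}/2$ within a chain, $K_{ij}=1/4$ if $j$ is in the next chain, and $K_{ij}=0$ otherwise.

The token cannot leave a chain and return in two steps, so $ijs$ has frequency $K_{ij}K_{js}/6$. The single six-state chain $K$ has the same frequencies. However, after a word $ijj'$ that visits all three chains, the next symbol is $i$ with probability $1/3$ in the first source and $1/4$ in the second. ∎

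The tests in Section 3.2 of [2] use only these frequencies, so they cannot distinguish the two sources.

## 4 Conclusions and Open Problems

One test and one closure rule recover the partition, and one concentration inequality bounds the stream length. The best exponent of $Q$ lies between 4 and 19, and determining it remains open. Our argument also does not settle the question, raised in [2], of efficient inference when $\alpha_{ll}=0$ is allowed, since inserting a word requires a chain to keep the token.
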